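# Wasserstein Learning from Contaminated Samples at the Parametric Audit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contaminated dataset can be corrected by auditing the membership of a few observations. Gligić and Farahi showed that a uniform audit recovers the kernel discrepancy of the latent clean sample, and asked how the audit size should scale with dimension. We answer this question for the Wasserstein distance, where dimension is the main obstacle. To estimate this distance on $[0,1]^d$ within a factor $1\pm\gamma$ and an additive error $\delta$, a uniform audit needs $\delta^{-d+o(1)}$ labels. We construct a designed audit that needs only $\delta^{-2+o(1)}$, for every fixed $d$ and $\gamma>0$. The exponent two is optimal. No assumption is made on the shape of the target or the contaminant, and no proxy scores are required. The same budget selects a generative model whose Wasserstein error is within a factor $1+\gamma$ of the best in its class, whereas uniform audits need $\delta^{-d+o(1)}$ labels for any factor below three. The relative error cannot be removed: at $\gamma=0$, every audit needs $\delta^{-\Omega(d)}$ labels. The design solves a penalized transport problem by random walks on a multiscale graph, and audits only the regions that those walks visit.

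## 1 Introduction

When Mahalanobis surveyed the jute crop of Bengal, his field workers inspected compact groups of plots, because travel between scattered plots was expensive [2]. Survey practice has since treated such clustering mainly as a concession to cost. Neighboring units are partly redundant, so a total is usually estimated better when labels are spread out. The comparison of distributions behaves differently. Scattered labels say almost nothing about fine-scale mass imbalances, and these imbalances can determine a transport distance.

We study this issue in the setting of Gligić and Farahi [1]. A large pool mixes target observations with contaminants, and the analyst can verify the membership of $m$ observations. Their estimator corrects maximum mean discrepancy (MMD) with a uniformly random audit and has error of order $m^{-1/2}$. They leave open the dependence of the audit size on dimension, as well as the choice of nonuniform designs.

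The Wasserstein distance gives these questions their full force. It controls every Lipschitz statistic, and hence the Gaussian-kernel MMD at every bandwidth. The price is that even $m$ clean observations estimate it only at a rate close to $m^{-1/d}$ [8, 9]. It is also the value of a global optimization problem, so there is no kernel sum to reweight.

We show that a designed audit removes the dimension from the exponent. The table gives the number of labels needed for additive error $\delta$, with all other parameters fixed.

| Task | Uniform audit | Designed audit |
|---|---|---|
| Estimation within a factor $1\pm\gamma$ | at least $\delta^{-d+o(1)}$ | $\delta^{-2+o(1)}$, optimal |
| Model selection within a factor $1+\gamma$ | at least $\delta^{-d+o(1)}$ | at most $\delta^{-2+o(1)}$ |
| Estimation with no relative error | at least $\delta^{-d+o(1)}$ | at least $\delta^{-\Omega(d)}$ |

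## 2 Audit Problem and the Target Statistic

**Problem Setup.** The analyst observes a pool $W_1,\dots,W_N\in[0,1]^d$ and knows a reference distribution $p$ on $[0,1]^d$. For example, $p$ may be the empirical measure of a reference sample or the law of a generator. The hidden labels $I_j\in\{0,1\}$ are arbitrary, subject to
$$\sum_j I_j\ge(1-\epsilon)N$$
for a known $\epsilon\in(0,1)$. Each audit reveals one label. A *uniform audit* uses a simple random sample of indices. A *designed audit* may choose each index using the pool, $p$, earlier labels, and randomization.

**Target Quantity and Oracle.** Let $r_N$ be the empirical measure of the pool. Define
$$q^\star=\frac{\sum_j I_j\delta_{W_j}}{\sum_j I_j},\qquad \mathsf W^\star=\mathsf W(p,q^\star)=\sup_{\mathrm{Lip}(\varphi)\le1}\int\varphi\,d(q^\star-p).$$
This is the Wasserstein-1 distance that an oracle with all labels would compute. An estimator is *$(\gamma,\delta)$-accurate* if, for every pool, labeling, and $p$,
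$$\Pr\big(|\widehat{\mathsf W}-\mathsf W^\star|\le\gamma\mathsf W^\star+\delta\big)\ge 2/3 .$$
The probability is over the design. Medians of repetitions increase the confidence in the usual way.

**Multiscale Estimator.** The estimator uses a graph whose vertices are dyadic cubes. An edge $e$ has length $|e|$, and $D\varphi_e$ is the slope of a function $\varphi$ along it. Local audits define a suboptimal transport flow $F$, together with weights $w_e$ that measure the transport cost near $e$. We replace the Lipschitz constraint by a smooth penalty $h$, and approximately maximize the resulting objective over $\varphi$. For edges $e_1,\dots,e_n$ drawn with known probabilities $\pi_e$, the output is an inverse-probability average in the spirit of [3]:

$$\boxed{\;\widehat{\mathsf W}=\frac1n\sum_{a=1}^n\frac{|e_a|F_{e_a}D\varphi_{e_a}-w_{e_a}h(D\varphi_{e_a})}{\pi_{e_a}}\;}\tag{1}$$

The function $\varphi$ is never computed everywhere. Its values are obtained on demand from random walks. Up to subpolynomial factors, these walks meet only $4^j$ of the $2^{jd}$ cubes at scale $2^{-j}$. Each such cube needs about $4^{-j}\delta^{-2}$ labels, since errors in its mass are transported only a short distance. The product is $\delta^{-2}$ at every scale. Appendix B gives the construction, and Appendix D summarizes it.

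## 3 Finite Sample Guarantees and Lower Bounds

**Theorem 3.1 (Parametric audit rate).** *For every $d$, $\epsilon\in(0,1)$ and $\gamma>0$, there is a constant $C$ with the following property. For every $\delta\le1/10$, a designed audit is $(\gamma,\delta)$-accurate with at most*
$$\delta^{-2}\exp\Big(C\log^{2/3}(1/\delta)\,\log\log(1/\delta)\Big)$$
*labels.*

The bound does not depend on $N$. Because $\gamma$ is arbitrary, it also yields a nearly exact oracle inequality for learning. Call a family $\mathcal P$ of distributions *doubling* if each of its $\mathsf W$-balls is covered by a bounded number of balls of half the radius. Finite families and families with a finite-dimensional bi-Lipschitz parametrization are examples.

**Corollary 3.2 (Generative model selection).** *Let $\mathcal P$ be doubling. With the budget of Theorem 3.1, where $C$ also depends on the doubling constant, a designed audit finds $\widehat p\in\mathcal P$ such that, with probability at least $2/3$,*
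$$\mathsf W(\widehat p,q^\star)\le(1+\gamma)\inf_{p\in\mathcal P}\mathsf W(p,q^\star)+\delta .$$

**Necessity of the Design.** Neither guarantee can be obtained by processing a uniform audit more cleverly.

**Theorem 3.3.** *Fix $d$, $\epsilon\in(0,1)$, $\gamma\in[0,1)$, $K<3$ and $\zeta>0$. There is $c>0$ such that the following hold for all small $\delta$.*

1. *A $(\gamma,\delta)$-accurate estimator based on a uniform audit needs $c\delta^{-d+\zeta}$ labels.*
2. *A uniform audit needs $c\delta^{-d+\zeta}$ labels to guarantee $\mathsf W(\widehat p,q^\star)\le K\min_{p\in\mathcal P}\mathsf W(p,q^\star)+\delta$ with $\widehat p\in\mathcal P$ and probability $2/3$, even when $|\mathcal P|=2$.*
3. *Every $(\gamma,\delta)$-accurate designed audit needs $c\delta^{-2}$ labels.*

**Necessity of the Relative Error.** One might hope to set $\gamma=0$ in Theorem 3.1. A reduction from the matching lower bound of [22] shows that the dimension then returns to the exponent.

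**Theorem 3.4.** *For $d\ge19$ and $\epsilon\in(0,1)$, there are $c>0$ and arbitrarily small $\delta$ for which every $(0,\delta)$-accurate designed audit needs $c\delta^{-(d-18)/72}$ labels.*

**Remark 3.5 (Population target).** Suppose the pool is i.i.d. from a mixture with clean component $q$ and a fixed contamination level below $\epsilon$. For $d\ge3$, $\mathsf W(q^\star,q)=O_{\mathbb P}(N^{-1/d})$ [7]. The error for $\mathsf W(p,q)$ is therefore at most
$$\gamma\mathsf W(p,q)+m^{-1/2+o(1)}+O_{\mathbb P}(N^{-1/d}).$$
The dimension-dependent rate involves only the size of the unlabeled pool.

## 4 Discussion

For a bounded kernel, a uniform audit already attains the parametric rate. For transport, the design changes both the exponent and the attainable approximation factor. Parts 1 and 2 of Theorem 3.3 also hold for i.i.d. clean observations, with the same proof. Thus $m$ well-placed audits of a contaminated pool can be worth $m^{d/2-o(1)}$ clean observations.

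**Limitations and Open Challenges.** The results concern rates in fixed dimension. The constants grow quickly with $d$ and $1/\gamma$, and the subpolynomial factor is large, so we do not claim that the procedure is practical as stated. We do not know whether a nonadaptive design suffices, or whether the result extends to the quadratic Wasserstein distance. The gain from accurate proxy scores and the exact exponent at $\gamma=0$ are also open.

## Related Work

**Audits and verification queries.** Prediction-powered and active inference [4, 5] reduce the variance of estimators that already converge at the parametric rate. Black and Ye [6] showed that chosen verification queries give polynomial savings for testing equality of discrete distributions. Their model is the closest to ours, and they ask about its power for other statistical tasks.

**Wasserstein estimation and model selection.** Lower bounds for estimating the distance from samples appear in [8, 9]. The factor-three barrier for proper selection in total variation is due to [10]. Theorem 3.3 adapts these phenomena to uniform audits through moment matching [23].

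**Geometric transport algorithms.** Shifted quadtrees approximate the distance within a logarithmic factor [11]. Driemel et al. [14] obtain that factor, with an additive error, from few range-counting queries. The block decomposition of [12, 13] loses a factor proportional to the number of block levels. We use it as our initial flow. Preconditioned optimization achieves a factor $1+\gamma$ [16, 17], but reads the entire input.

**Positioning.** We also use portals [15], Lipschitz truncation [18], Nesterov's method with gradient errors [19], and the random-walk representation of Laplacian systems [20, 21]. The new steps are a weighting under which $o(\log(1/\delta)/\log\log(1/\delta))$ gradient iterations suffice, and a projection that enlarges the set of required cubes by only a polylogarithmic factor per iteration.

## A Conventions

In Appendix B we assume $\gamma\le1/9$ and prove accuracy $12\gamma$; rescaling $\gamma$ gives the theorem. Constants $C,c$ depend only on $d,\epsilon,\gamma$ and may change between lines. Let $k$ be a sufficiently large integer, and set
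$$s=k^2,\qquad T=k^3,\qquad b=q^\star-p .$$
"With high probability" means with probability $1-o(1)$ as $k\to\infty$, uniformly over inputs.

All random seeds are regarded as drawn in advance. The objects below are therefore defined on the whole graph, although a label is audited only when a required value depends on it.

## B Proof of Theorem 3.1

### B.1 The multiscale graph

Take $U$ uniform on $(0,1]^d$, and subdivide the root cube $U+[-1,1)^d$ dyadically $T$ times. Cubes of level $j$ have diameter $\ell_j=2^{1-j}\sqrt d$. Every cube counts as its own ancestor and descendant, and $|v-v'|$ denotes the distance between centers. If $x_j$ is the level-$j$ cube containing the point $x$, then
$$\Pr(x_j\ne y_j)\le d|x-y|/\ell_j.\tag{2}$$

Let $R$ be the power of two in $[T^2,2T^2)$. The *box* $\square v$ of a level-$j$ cube $v$ is its ancestor at level $\max(j-\log_2R,0)$. At most $R^d$ cubes of a given level have the same box.

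Join each cube to its parent. Also join two distinct level-$j$ cubes if they have the same box and their centers are within $\ell_j/\gamma$. Degrees are at most $C$. The level of an edge is the larger level of its endpoints, and its length $|e|$ is the distance between them. A level-$j$ edge has $c\ell_j\le|e|\le C\ell_j$. For an oriented edge $e=(v,v')$, write $D\varphi_e=(\varphi(v')-\varphi(v))/|e|$.

For $v\neq v'$, let $i$ be the largest level at which both have ancestors and these ancestors have the same box. Put $\sigma(v,v')=\ell_i$ and $\sigma(v,v)=0$. This is an ultrametric, so
$$\rho(v,v')=(1+8\gamma)|v-v'|+2\sigma(v,v')$$
is a metric. On each edge $e=(v,v')$ it satisfies $\rho(v,v')\le C|e|$.

**Lemma B.1.** *Any two cubes $v,v'$ are connected by a path of length at most $\rho(v,v')$. The path visits only their ancestors and stays inside every common ancestor.*

*Proof.* Let $j$ be the largest level at which their ancestors are equal or joined. Go up to level $j$, across if necessary, and down. Each vertical part has length at most $\ell_j/2$, so the total is at most $|v-v'|+2\ell_j$.

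If $\ell_j\le\sigma(v,v')$, we are done. Otherwise the ancestors at level $j+1$ have the same box but are neither equal nor joined. Then $|v-v'|+\ell_{j+1}>\ell_{j+1}/\gamma$, which gives $\ell_j\le4\gamma|v-v'|$. ∎

### B.2 Local transport problems

A flow is an antisymmetric function $F$ on oriented edges, with cost $\sum_e|e||F_e|$. Sums count each edge once. The flow *routes* a signed measure $\beta$ if $\sum_e|e|F_eD\varphi_e=\int\varphi\,d\beta$ for every $\varphi$.

A *station* is a cube of level $0,s,\dots,T-s$. Its *block* consists of its descendants at most $s$ levels below it, and its *base* of those exactly $s$ levels below. For a vector $z$ indexed by the base of a station $u$, let $A_u(z)$ be the least cost of routing $\sum_vz_v(\delta_v-\delta_u)$ within the block. This is a seminorm, and $A_u(z)\le\ell(u)\|z\|_1$, where $\ell(u)$ is the diameter of $u$. Set $a(u)=A_u((b(v))_v)$. Let $\Gamma$ be an optimal coupling of $q^\star$ and $p$.

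**Lemma B.2.** *With probability at least $0.9$ over $U$,*
$$\sum_ua(u)\le Ck\mathsf W^\star,\qquad \int\rho(x_T,y_T)\,d\Gamma(x,y)\le(1+9\gamma)\mathsf W^\star+C\ell_T .$$

*Proof.* Let $\Sigma(x,y)=\sum_{i<T}\ell_i\mathbf 1\{\square x_{i+1}\ne\square y_{i+1}\}$. By (2),
$$\mathbb E\Sigma(x,y)\le2dT|x-y|/R\le2d|x-y|/T.$$
Since $\sigma(x_j,y_j)\le\ell_j+\Sigma(x,y)$,
$$\rho(x_j,y_j)\le(1+8\gamma)|x-y|+C\ell_j\mathbf 1\{x_j\ne y_j\}+2\Sigma(x,y).\tag{3}$$
Markov's inequality for $\int\Sigma\,d\Gamma$ gives the second claim with probability $0.95$.

For the first claim, use the seminorm property to route each pair $(x,y)$ of $\Gamma$ separately. At station level $j$, the pair costs at most $2\ell_j$ if $x_j\ne y_j$. Otherwise it costs at most $\rho(x_{j+s},y_{j+s})$, by Lemma B.1. By (2) and (3), its expected cost is at most $C|x-y|$. Sum over the $k$ station levels and apply Markov's inequality. ∎

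Fix such a shift for the rest of the proof.

### B.3 Audited flows and weights

**Lemma B.3.** *There is a randomized construction of a flow $F$ and positive numbers $\nu(v),\omega(v)$ with the following properties, with high probability.*

1. *For every $\varphi$,*
$$\Big|\sum_e|e|F_eD\varphi_e-\int\varphi(x_T)\,db(x)\Big|\le Ck\ell_T\max_e|D\varphi_e|.$$
2. *$\nu(v)$ is at least the cost of $F$ on edges with an endpoint inside $v$. It is also at least the sum of $\nu$ over the children of $v$. Moreover, $\nu(\mathrm{root})\le Ck(\mathsf W^\star+\ell_T)$.*
3. *$|\omega(v)/\nu(v)-1|\le2/T$ for all $v$.*
4. *For $v$ of level $j$, computing $\omega(v)$ and $F$ on the edges at $v$ takes at most $2^{Cs}4^{T-j}$ audits.*

*Proof.* **Probes.** Let $\mu$ be the sum of $r_N/(1-\epsilon)$, $p$, and the uniform distribution on the root. This measure is known, has mass at most $C$, and dominates $|b|$.

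For a station $u$, let $\theta_u=\ell_T/\ell(u)$. For each $\theta\in\{1,\frac12,\dots,\theta_u\}$, define a *probe* as follows. For every base cube $v$ containing pool points, audit $CT/\theta^2$ uniform draws from those points, and as many from the whole pool. Draws are with replacement. Use the sample means to estimate
$$q^\star(v)=r_N(v)\,\frac{\text{clean fraction in }v}{\text{clean fraction in the pool}},$$
truncating the estimated denominator below at $1-\epsilon$. Subtracting $p(v)$ gives $\widehat b^{\,u,\theta}(v)$.

There are at most $2^{CT}$ such estimates. By Hoeffding's inequality, with high probability all probes satisfy
$$\sum_v|\widehat b^{\,u,\theta}(v)-b(v)|\le\theta\mu(u).\tag{4}$$
A probe uses at most $2^{Cs}/\theta^2$ audits.

**The flow.** Let $F^u$ attain $A_u(\widehat b^{\,u,\theta_u})$, and put $F=\sum_uF^u$. With exact masses, the routed measures would telescope to $\sum_{v\text{ of level }T}b(v)\delta_v$. By (4), the error in part 1 is at most $\max|D\varphi|\sum_u\ell(u)\theta_u\mu(u)$. The last sum is at most $Ck\ell_T$.

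**The costs.** Put $y(u)=a(u)/(\ell(u)\mu(u))\in[0,1]$, and define
$$\chi_\theta(u)=\mathbf 1\big\{A_u(\widehat b^{\,u,\theta})\ge2\theta\ell(u)\mu(u)\big\},\qquad \bar a(u)=24\,\ell(u)\mu(u)\Big(\theta_u+\sum_\theta\theta\chi_\theta(u)\Big).$$
By (4), $\mathbf 1\{y(u)\ge3\theta\}\le\chi_\theta(u)\le\mathbf 1\{y(u)\ge\theta\}$. The bracket therefore lies between $(y(u)+\theta_u)/6$ and $\theta_u+2y(u)$. Since $\mathrm{cost}(F^u)\le\ell(u)\mu(u)(y(u)+\theta_u)$,
$$4\,\mathrm{cost}(F^u)\le\bar a(u)\le48a(u)+24\ell_T\mu(u).$$

Distribute the mass $\bar a(u)$ over the block of $u$. First give each cube the cost of $F^u$ on its incident edges, and then divide the positive remainder equally. Let $\nu(v)$ be the total mass given by all stations to descendants of $v$. Part 2 follows from this definition and Lemma B.2.

**Estimating the costs.** Let $v$ have level $j$. It belongs to at most two blocks, and all their probes together cost at most $2^{Cs}4^{T-j}$ audits. These probes determine $F$ at $v$, and the contribution to $\nu(v)$ of stations strictly above $v$. The rest of $\nu(v)$ is $\sum_{u\subseteq v}\bar a(u)$.

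The stations of a given level $i\ge j$ contribute
$$24\,\ell_i\mu(v)\Big(\tau+\sum_\theta\theta P_\theta\Big),\qquad\tau=2^{i-T},$$
where $P_\theta$ is the mean of $\chi_\theta(u)$ for $u\subseteq v$ drawn proportionally to $\mu$. Estimate $P_\theta$ from $CT^5\theta/\tau$ independent draws. Conditionally on the probes, Bernstein's inequality and a union bound give
$$|\widehat P_\theta-P_\theta|\le T^{-2}(P_\theta+\tau/\theta)$$
for all $v,i,\theta$, with high probability. There are at most $T+1$ values of $\theta$, so substituting these estimates defines an $\omega(v)$ satisfying part 3.

The draws for one pair $(i,\theta)$ require at most $(CT^5\theta/\tau)\,2^{Cs}/\theta^2\le2^{Cs}4^{T-j}$ audits. Summing over pairs proves part 4. ∎

Condition on these properties. For an edge $e=\{v,v'\}$ whose level is that of $v$, write $\square e=\square v$ and define
$$w_e=\omega(v)+\omega(v')+R^{-d}\omega(\square e),\qquad M=\sum_ew_e.$$
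At most $CR^d$ edges of one level have a given box. Parts 2 and 3 imply
$$|e||F_e|\le w_e\le C\nu(\square e),\qquad \tfrac12\nu(\mathrm{root})\le M\le CT\nu(\mathrm{root})\le Ck^4(\mathsf W^\star+\ell_T).\tag{5}$$

### B.4 A smooth objective

On antisymmetric edge functions, use the inner product $\langle g,g'\rangle=\sum_ew_eg_eg'_e$ and its norm. Put $f_e=|e|F_e/w_e$, so that $|f_e|\le1$. For a sufficiently large constant $\lambda$, define
$$h(x)=\lambda\int_1^{\max(|x|,1)}\min(y-1,1)\,dy,\qquad\Psi(g)=\langle f,g\rangle-\sum_ew_eh(g_e).$$
The function $\Psi$ is concave. Its gradient $f-h'(g)$ is $\lambda$-Lipschitz and has norm at most $(1+\lambda)\sqrt M$. The point of the next lemma is that $\lambda$ need not grow with $T$.

**Lemma B.4.** *Every $\varphi$ satisfies $\Psi(D\varphi)\le(1+11\gamma)\mathsf W^\star+Ck\ell_T$. Some $\varphi^\star$ with $\|D\varphi^\star\|^2\le M$ satisfies $\Psi(D\varphi^\star)\ge\mathsf W^\star-Ck\ell_T$.*

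*Proof.* For the second claim, evaluate an optimal $1$-Lipschitz function at the cube centers. Its penalty is zero, and Lemma B.3(1) applies.

For the first claim, call an edge *bad* if $|D\varphi_e|>1+\gamma$. Call a cube *good* if none of its ancestors is an endpoint of a bad edge. By Lemma B.1, $\varphi$ is $(1+\gamma)$-Lipschitz for $\rho$ on the good cubes. McShane's theorem extends this restriction to a function $\varphi'$ on all cubes with the same Lipschitz constant. Take $\varphi'=0$ if no cube is good.

We have $|D\varphi'|\le C_0$ for a constant $C_0$ independent of $\lambda$. Lemmas B.2 and B.3(1) give
$$\langle f,D\varphi'\rangle\le(1+\gamma)(1+9\gamma)\mathsf W^\star+Ck\ell_T .$$

The slopes of $\varphi$ and $\varphi'$ differ only on edges that touch a descendant of an endpoint of a bad edge. By Lemma B.3(2), the cost of $F$ on these edges is at most $2\sum_{e\text{ bad}}w_e$. Treating bad and other edges separately, and using (5),
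$$\langle f,D\varphi-D\varphi'\rangle\le\sum_{e\text{ bad}}w_e\big(4+2C_0+|D\varphi_e|\big).$$
Choose $\lambda$ so that $h(x)\ge4+2C_0+|x|$ whenever $|x|\ge1+\gamma$. The penalty then absorbs the right side. ∎

### B.5 Projection by random walks

Let $\Pi$ be the orthogonal projection onto the subspace of slopes $D\varphi$. Consider the random walk with conductances $c_e=w_e/|e|^2$, and write $c(v)=\sum_{e\ni v}c_e$.

Given an antisymmetric $g$, define $\widehat\varphi$ level by level, starting from $\widehat\varphi(\mathrm{root})=0$. From each cube $v$ of level $i\ge1$, run $S$ independent walks, each stopped on reaching level $i-1$. Let $\widehat\varphi(v)$ be the average over these walks of
$$\widehat\varphi(\text{endpoint})-\sum_{\text{oriented steps }e}|e|\,g_e.\tag{6}$$
The walks themselves do not depend on $g$.

**Lemma B.5.** *For a suitable $S\le T^C$,*
$$\mathbb E\|D\widehat\varphi-\Pi g\|^2\le T^{-10}\|g\|^2.$$
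*Moreover, with probability at least $1-2^{-T}$, every walk started at a level $i$ makes at most $T^C4^{j-i}$ steps along level-$j$ edges, for all $j\ge i$.*

*Proof.* **Occupation bounds.** Let $e(v)$ join $v$ to its parent. Let $\mathcal E(v)$ be the set of edges of level at least $i$ with both endpoints inside $\square v$. Edges within a level join cubes with the same box, so a walk from $v$ uses only $\mathcal E(v)$.

By Lemma B.3, the level-$j$ edges of $\mathcal E(v)$ have total weight at most $C\nu(\square v)\le CR^dw_{e(v)}$. Hence
$$\sum_{e\in\mathcal E(v)\text{ of level }j}c_e\le CR^d4^{j-i}c_{e(v)},\qquad c(v)\le CR^dc_{e(v)}.\tag{7}$$

Let $G(v,y)$ be the expected number of visits to $y$ before stopping, divided by $c(y)$. This function is symmetric, and $G(y,v)\le G(v,v)$. Also, $G(v,v)$ is the effective resistance from $v$ to level $i-1$ [21, Chapter 2], which is at most $1/c_{e(v)}$. Therefore
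$$\mathbb E[\text{number of steps along }e]\le2c_e/c_{e(v)}.\tag{8}$$

**Number of steps.** Start at any cube of level at least $i$, and split the walk at its first arrivals at successively coarser levels. By (7) and (8), a piece starting at level $n\le j$ makes at most $CR^d4^{j-n}$ level-$j$ steps in expectation. A piece starting at level $n>j$ makes none.

The expected total before reaching level $i-1$ is thus at most an integer $A\le CR^d4^{j-i}$, uniformly over starting cubes. The strong Markov property bounds the probability of more than $2An$ such steps by $2^{-n}$. Take $n=CT$ and a union bound over all walks and levels.

**Accuracy.** Let $\psi_i$ minimize $\|D\psi-g\|$ among functions equal to $\widehat\varphi$ on levels $0,\dots,i-1$. Put $\xi^i=D\psi_i-g$. Then $D\psi_1=\Pi g$ and $\psi_{T+1}=\widehat\varphi$. Condition on the walks from these coarser levels.

The first-order conditions say that $\sum_{e\text{ leaving }y}c_e|e|\xi^i_e=0$ at every $y$ of level at least $i$. Along a walk, the terms $|e|\xi^i_e$ are therefore martingale differences. The quantity (6) equals $\psi_i(v)$ plus their sum. It has mean $\psi_i(v)$, and by (8) its variance is at most
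$$\frac2{c_{e(v)}}\sum_{e\in\mathcal E(v)}w_e(\xi^i_e)^2.$$

Let $\eta$ equal $\widehat\varphi-\psi_i$ on level $i$ and zero elsewhere. Each edge lies in $\mathcal E(v)$ for at most $R^d$ cubes $v$ of level $i$. By (7),
$$\mathbb E\|D\eta\|^2\le2\sum_vc(v)\,\mathbb E\eta(v)^2\le CR^{2d}\|\xi^i\|^2/S .$$
The function $\psi_i+\eta$ is admissible in the definition of $\psi_{i+1}$, and $\langle\xi^i,D\eta\rangle=0$. Hence
$$\mathbb E\|\xi^{i+1}\|^2\le(1+CR^{2d}/S)\|\xi^i\|^2.$$
Iterating and applying the Pythagorean identity gives
$$\mathbb E\|D\widehat\varphi-\Pi g\|^2=\mathbb E\|\xi^{T+1}\|^2-\|\xi^1\|^2\le\big((1+CR^{2d}/S)^T-1\big)\|g\|^2 .$$
It suffices to take $S=CR^{2d}T^{11}$. ∎

### B.6 Accuracy of the estimator

Run $t=C_1k^2$ accelerated gradient rounds, where $C_1$ is a large integer constant. Start from the functions $X_0=Z_0=0$. In round $i=0,\dots,t-1$, set
$$\alpha_i=\frac2{i+2},\qquad Y_i=(1-\alpha_i)X_i+\alpha_iZ_i .$$
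Apply (6) with fresh walks to $g=\nabla\Psi(DY_i)$, and call the result $\varphi_i$. Then set
$$Z_{i+1}=Z_i+\frac{i+1}{2\lambda}\varphi_i,\qquad X_{i+1}=(1-\alpha_i)X_i+\alpha_iZ_{i+1}.$$

In the following calculation, identify each function with its slope. Put $E_i=\varphi_i-\Pi\nabla\Psi(Y_i)$. By Lemma B.5 and Markov's inequality, with high probability $\|E_i\|\le T^{-4}\sqrt M$ in every round. All iterates then have norm at most $Ct^2\sqrt M$.

Smoothness and concavity give
$$\Psi(X_{i+1})\ge(1-\alpha_i)\Psi(X_i)+\alpha_i\Psi(\varphi^\star)+\alpha_i\langle\varphi_i-E_i,Z_{i+1}-\varphi^\star\rangle-\frac{\lambda\alpha_i^2}2\|Z_{i+1}-Z_i\|^2 .$$
Write $\Delta_i=\Psi(\varphi^\star)-\Psi(X_i)$ and $d_i=\|Z_i-\varphi^\star\|^2$. The update of $Z_i$ implies
$$\langle\varphi_i,Z_{i+1}-\varphi^\star\rangle=\frac{\lambda}{i+1}\big(\|Z_{i+1}-Z_i\|^2+d_{i+1}-d_i\big).$$
Since $1/(i+1)\ge\alpha_i/2$, it follows that
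$$(i+1)(i+2)\Delta_{i+1}\le i(i+1)\Delta_i+2\lambda(d_i-d_{i+1})+2(i+1)\|E_i\|\sqrt{d_{i+1}} .$$
Summing over rounds and using (5),
$$\Delta_t\le2\lambda M/t^2+Ct^2T^{-4}M\le\gamma(\mathsf W^\star+\ell_T).\tag{9}$$

It remains to estimate $\Psi(DX_t)$. Draw an edge as follows. Choose its level uniformly from $1,\dots,T$. Descend from the root to a box for that level, choosing children proportionally to $\omega$. Then choose uniformly among the edges of that level with that box.

The probability $\pi_e$ is known once $e$ is drawn. By Lemma B.3(2) and (3), the product of descent probabilities is at least $c\,\nu(\square e)/\nu(\mathrm{root})$. Thus (5) gives $\pi_e\ge cw_e/(TR^dM)$.

With $\varphi=X_t$, each summand in (1) has mean $\Psi(DX_t)$. Because $|f_ex-h(x)|\le(1+\lambda)|x|$, its second moment is at most
$$CTR^dM\|DX_t\|^2\le T^CM^2.$$
By Chebyshev's inequality, $n=T^C$ draws give error at most $M/T^2\le\gamma(\mathsf W^\star+\ell_T)$ with high probability. Together with (9) and Lemma B.4, this yields
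$$|\widehat{\mathsf W}-\mathsf W^\star|\le12\gamma\mathsf W^\star+Ck\ell_T.\tag{10}$$

### B.7 Number of audits

Call a set of cubes *$\Lambda$-thin* if, for every $j$, at most $\Lambda4^j$ level-$j$ cubes contain a member of the set. Assume the step bounds of Lemma B.5 in all rounds. They hold with high probability.

**Lemma B.6.** *If $\mathcal S$ is $\Lambda$-thin, the values of $\widehat\varphi$ on $\mathcal S$ are determined by walks contained in a $T^C\Lambda$-thin set $\mathcal S'\supseteq\mathcal S$.*

*Proof.* Let $\mathcal S^+$ consist of the cubes having the same level and box as an ancestor of a member of $\mathcal S$. It has at most $R^d\Lambda4^i$ members of level $i$.

A walk from a level-$i$ cube $v\in\mathcal S^+$ stays in $\square v$. Hence, for $j<i$, the level-$j$ ancestors of all visited cubes belong to $\mathcal S^+$. In particular, the endpoint of the walk belongs to $\mathcal S^+$. The recursion (6) on $\mathcal S^+$ therefore needs only walks started in $\mathcal S^+$. Let $\mathcal S'$ consist of $\mathcal S^+$ and all cubes these walks visit.

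Fix $j$. Walks from levels $i>j$ add no level-$j$ ancestors outside $\mathcal S^+$. A walk from level $i\le j$ visits level $j$ at most $T^C4^{j-i}$ times, because each arrival uses an edge of level $j$ or $j+1$. While at finer levels, it remains in the box of the last level-$j$ cube visited. It therefore contributes at most $R^dT^C4^{j-i}$ level-$j$ ancestors. The total is at most
$$R^d\Lambda4^j+\sum_{i\le j}R^d\Lambda4^i\cdot S\cdot R^dT^C4^{j-i}\le T^C\Lambda4^j. \qquad ∎$$

Let $\mathcal S_t$ contain the endpoints of the sampled edges and all cubes inspected in sampling them. It has at most $T^C$ members. For $i=t-1,\dots,0$, let $\mathcal S_i=(\mathcal S_{i+1})'$, using the walks of round $i$. These sets can be generated in this order because the walks do not depend on the iterates.

Computing $\varphi_i$ on $\mathcal S_{i+1}$ requires $F$ and $w$ on edges at $\mathcal S_i$, and the values of $\varphi_0,\dots,\varphi_{i-1}$ on $\mathcal S_i$. By induction, the entire estimator uses only the local quantities at $\mathcal S_0$. This set is $T^{Ct}$-thin.

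By Lemma B.3(4), the local quantities at a level-$j$ cube cost at most $2^{Cs}4^{T-j}$ audits. This includes the box weights, whose extra factor $CR^2$ is absorbed in $2^{Cs}$. The total is
$$\sum_{j=0}^TT^{Ct}4^j\cdot2^{Cs}4^{T-j}\le4^T\exp(CT^{2/3}\log T).$$

Stop the procedure if this budget is exceeded. The overall failure probability is at most $0.1+o(1)<1/3$. Finally, take the smallest sufficiently large $k$ for which the last term of (10) is at most $\delta$. Then $T\le\log_2(1/\delta)+C\log^{2/3}(1/\delta)$, which proves Theorem 3.1. ∎

## C Proofs of the Remaining Results

Notation introduced in each proof is local to it.

### C.1 Proof of Corollary 3.2

Assume $\gamma\le1/100$. Write $\mathrm{OPT}$ for the infimum, set $\tau_i=2^{-i}\sqrt d$, and start with any $p_0\in\mathcal P$.

At stage $i$, take a $\gamma\tau_i$-net of the ball of radius $2\tau_i$ around $p_i$ in $\mathcal P$. Its size is bounded by a constant. Estimate the distance from each member to $q^\star$ with accuracy $(\gamma,\gamma\delta)$, and let $p_{i+1}$ minimize the estimates. Stop after the first stage with $\tau_i<\delta$, and return the candidate with the smallest estimate overall. There are $O(\log(1/\delta))$ candidates, so $O(\log\log(1/\delta))$ repetitions make all estimates accurate with probability $2/3$.

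Suppose $\mathsf W(p_i,q^\star)\le\tau_i$, as holds for $i=0$. Every better candidate lies in the ball. The net therefore contains a member at distance at most $\mathrm{OPT}+\gamma\tau_i$ from $q^\star$. If $\tau_i\ge\max(4\,\mathrm{OPT},\delta)$, then
$$\mathsf W(p_{i+1},q^\star)\le\frac{(1+\gamma)(1/4+\gamma)+2\gamma}{1-\gamma}\,\tau_i\le\tau_{i+1}.$$
At the first stage with $\tau_i<\max(4\,\mathrm{OPT},\delta)$, the net thus contains a candidate at distance at most $(1+4\gamma)\mathrm{OPT}+\gamma\delta$. The output has distance at most $(1+O(\gamma))\mathrm{OPT}+O(\gamma\delta)$. Rescale $\gamma$. ∎

### C.2 Proof of Theorem 3.3

**Instances.** Divide $[0,1]^d$ into $B=L^d$ equal cubes. In each, place two atoms symmetrically about the center, at distance $1/(2L)$ along the first axis. For $\theta\in[-1,1]^B$, let $q_\theta$ give the atoms in cube $i$ the masses $(1\pm\epsilon\theta_i/2)/(2B)$. Distinct atoms are at least $1/(2L)$ apart, so transport within cubes is optimal:
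$$\mathsf W(q_\theta,q_{\theta'})=\frac{\epsilon}{4LB}\sum_i|\theta_i-\theta_i'|.\tag{11}$$

The pool contains equally many copies of each atom. Label them independently, with success probabilities $(1-\epsilon/2)(1\pm\epsilon\theta_i/2)$. As the number of copies grows, the labeling is admissible with probability tending to one, and $q^\star\to q_\theta$ uniformly in $\theta$. Take enough copies that these errors are negligible.

**Moment matching.** Let $X,Y$ be finitely supported with equal means, and fix an integer $r$. For large $H$, let $\sigma$ be the signed measure on $\{0,H,\dots,rH\}$ whose $j$th moment is $\mathbb EY^j-\mathbb EX^j$ for $0\le j\le r$. The moments of orders zero and one vanish. Inverting the Vandermonde system therefore shows that $\sigma$ has total variation $O(H^{-2})$.

Add $\sigma_+$ to the law of $X$ and $\sigma_-$ to the law of $Y$, and normalize. The resulting variables $X',Y'$ have the same first $r$ moments. Their laws are within $O(1/H)$ of the originals in Wasserstein distance. Given a small $\eta>0$, fix $H$ so that this distance is at most $\eta$.

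Choose $H'\ge2$ bounding both supports. Under the two hypotheses, draw the $\theta_i$ independently as $X'/H'$ or as $Y'/H'$. Put $u=\epsilon/(4LH')$, and take the largest $L$ with $\delta\le\eta u$. Then $L\ge c/\delta$.

If each cube receives at most $r$ audits, the observed labels have the same law under both hypotheses. Indeed, the likelihood in each cube is a polynomial of degree at most $r$ in $\theta_i$. Under a uniform audit, some cube receives more than $r$ audits with probability at most $m^{r+1}/B^r$. Distinguishing the hypotheses with constant advantage therefore needs
$$m\ge cB^{r/(r+1)}\ge c\delta^{-d+\zeta}$$
when $r$ is large enough.

**Part 1.** Take $X=0$, $Y=\pm1$ with equal probabilities, and $p=q_0$. By (11) and the law of large numbers, with probability tending to one $\mathsf W^\star\le2\eta u$ under the first hypothesis and $\mathsf W^\star\ge(1-2\eta)u$ under the second. For small $\eta$, a $(\gamma,\delta)$-accurate estimate distinguishes them.

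**Part 2.** Let $X=1/\eta$ with probability $\eta$ and $X=0$ otherwise, and let $Y=2-X$. Both have mean one, and $\mathbb E|X-2|=3-4\eta$. Use the candidates $q_\theta$ with $\theta\equiv0$ and $\theta\equiv2/H'$.

Under the first hypothesis, their distances to $q^\star$ are at most $(1+2\eta)u$ and at least $(3-6\eta)u$, respectively, with probability tending to one. Under the second, the roles are exchanged. For small $\eta$, selection with factor $K<3$ distinguishes the hypotheses.

**Part 3.** Take $L=1$ and $p=q_0$, and compare $\theta=0$ with $\theta=C\delta$. For large $C$, an accurate estimate distinguishes these cases. Each newly revealed label contributes Kullback–Leibler divergence $O(\delta^2)$, however it is chosen. The chain rule and Pinsker's inequality give $m\ge c\delta^{-2}$. ∎

### C.3 Proof of Theorem 3.4

We use the lower bound of [22] in the following form. It is their Theorem 1 restricted to the hard instances of their Lemma 5.1; the sparsity of those instances is described in their Section 2.4.

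> For every $\beta>0$ there is $\kappa>0$ such that, for arbitrarily large $n$, the following task requires $\Omega(n^{2-\beta})$ adjacency-matrix queries. Given a bipartite graph $G$ with $n$ vertices per side and degrees at most $n^\beta$, estimate its maximum matching size $\mathrm{mat}(G)$ within $\kappa n$, with probability $2/3$.

Take $k=\lfloor(d-3)/8\rfloor\ge2$ and $\beta=1/k$. Pad $G$ with isolated vertices so that $n=K^k$ for an integer $K$. This changes only constants, and degrees are at most $K$. Identify each side with $[K]^k$ by independent random bijections.

**Step 1: encode edges as paths.** For $0\le i\le k$, a *node* of layer $i$ assigns values in $[K]$ to registers $v_1,\dots,v_i,u_{i+1},\dots,u_k$. If $0<i<k$, it also assigns a value in $[K^2]$ to a register $s_i$.

An edge $(u,v)$ of $G$ *occupies* the node if its coordinates agree with the $u$- and $v$-registers and, for $0<i<k$, it is the $s_i$th such edge in lexicographic order. A *link* is a pair of nodes in consecutive layers that agree on their common registers. It is *on* if one edge occupies both nodes. Exactly $n$ vertex pairs agree with a given node, so $2n$ queries determine whether a link is on.

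Let $G'$ consist of the edges occupying a node in every layer. Each inner node has at most one occupant. Hence the maximum number of node-disjoint paths from layer $0$ to layer $k$, along links that are on, is $\mathrm{mat}(G')$.

Fix an edge and an inner layer. At most $2K$ other edges share an endpoint with it. Each remaining edge has the same $u$- and $v$-registers in that layer with probability at most $1/n$. There are thus at most $3K$ competing edges in expectation, and the edge fails to occupy a node with probability at most $3/K$. Applying this to a maximum matching shows that $\mathrm{mat}(G')\ge\mathrm{mat}(G)-o(n)$ with probability $1-o(1)$.

**Step 2: encode links as labels.** Arrange nodes and links in $2k+1$ alternating strata, giving each link the registers of both its nodes. Create a supply vertex $x^+$ for each element outside the last stratum, and a demand vertex $x^-$ for each element outside the first. Join $x^+$ to $y^-$ if $y$ lies in the same or the next stratum and agrees with $x$ on all common registers.

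For each link $x$, add another supply vertex $x^\circ$, joined only to $x^-$. Declare $x^+$ clean if the link is on, and $x^\circ$ clean otherwise. Supply vertices of nodes are always clean.

The numbers of clean supply vertices and of demand vertices equal the same known $P\le CnK^5$. By the standard reduction from disjoint paths to matching, the clean graph has matching number $P-n+\mathrm{mat}(G')$.

**Step 3: embed the graph.** Represent a register with value $a$ by the planar unit vector of angle $2\pi a/K^2$, and an unassigned register by zero. This uses $6k-2$ coordinates. The inner product of two elements equals their number of common registers if they agree on all of them. Otherwise it is smaller by at least $\eta=K^{-4}$.

Append $2k+1$ coordinates. A demand vertex receives the indicator of its stratum. For each stratum, a supply vertex receives minus its number of registers in common with that stratum, decreased by one if edges to that stratum are not permitted. Adjacent pairs now have inner product zero, and all other supply–demand pairs have inner product at most $-\eta$.

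Add $n_0=\lceil P/\epsilon\rceil$ clean reservoir vertices on each side, with all coordinates so far equal to zero. Append two coordinates as follows.

| | Ordinary vertex | Reservoir vertex |
|---|---|---|
| Supply | $(1,0)$ | $(0,1)$ |
| Demand | $(0,-\eta)$ | $(-\eta,-\eta)$ |

Every supply–demand pair involving a reservoir has inner product exactly $-\eta$. Use one further coordinate for each side to make all norms equal to one constant. The dimension is $8k+3\le d$, and a translation and constant rescaling place the points in $[0,1]^d$.

Let the supply points be the pool and let $p$ be uniform on the demand points, counting multiplicities. At most $P\le\epsilon N$ pool points are contaminants. Adjacent pairs have one distance $D_0$, and reservoir pairs have one distance $D_1\ge D_0+cK^{-4}$. All other supply–demand pairs are at least $D_1$ apart. Since $n_0\ge P$, an optimal assignment uses a maximum matching and sends the rest through reservoirs. Thus
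$$\mathsf W^\star=D_1-(D_1-D_0)\,\frac{P-n+\mathrm{mat}(G')}{P+n_0}.$$

For $\delta=cK^{-9}$, a $(0,\delta)$-accurate estimate determines $\mathrm{mat}(G')$ within $\kappa n/2$. A constant number of repetitions then solves the matching problem with $O(mn)$ queries. Hence
$$m\ge cn^{1-\beta}=cK^{k-1}\ge c\delta^{-(d-18)/72}. \qquad ∎$$

## D Algorithm

**Input:** the pool, the reference distribution $p$, and $\epsilon,\gamma,\delta$.

1. Draw the shift that defines the graph of Section B.1.
2. Whenever a flow value or weight is needed, audit the probes that determine it (Section B.3). Store all random choices and results for reuse.
3. Draw the evaluation edges and record their probabilities $\pi_e$ (Section B.6).
4. For rounds $i=t-1,\dots,0$, generate the walks needed by later rounds (Section B.7).
5. For rounds $i=0,\dots,t-1$, compute (6) and the accelerated updates on the required cubes.
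6. Return (1) with $\varphi=X_t$.
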